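# DISTRIBUTION-FREE TYPE I ERROR BOUNDS FOR FLOW MATCHING ANOMALY DETECTION WITH EULER INVERSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A flow matching detector transports an observation in $\mathbb{R}^d$ to a Gaussian latent space and compares its squared norm with a chi-squared quantile. In practice the transport is computed by a few Euler steps. We ask which thresholds then control the type I error for every reference distribution, when the velocity field is exact. With $N$ uniform steps, the threshold $100(d+\log(1/\alpha))$ has level $\alpha$ for every $N$ and every reference, with no Lipschitz, density or moment assumption. The chi-squared quantile, which is $(1+o(1))d$, has no such guarantee. For every $N\ge2$ and every $\kappa<\kappa_\star=1.652\ldots$, there are Gaussian mixtures for which the type I error at threshold $\kappa d$ tends to one as $d$ grows. For $N=2$, the constant $\kappa_\star$ is optimal. Over arbitrary $N$-step grids and references with finite variance, the worst-case mean score has order $dN\log N$ when $d\ge16$. Finally, the failure survives the limit $N\to\infty$: over finitely supported references, the best threshold for the limiting score lies between $1.1d$ and $(4+o(1))d$ in high dimension.

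## 1 INTRODUCTION

This work concerns the false alarm rate of an anomaly detector, that is, the probability that it rejects an observation drawn from the reference distribution $P$. Anonymous (2026) proposes to transport $P$ to $\mathcal N(0,I_d)$ by flow matching (Lipman et al., 2023; Liu et al., 2023) and to reject when the transported point has a large squared norm. For the ideal transport this score follows a $\chi^2_d$ law. The threshold is therefore independent of $P$ and requires no calibration data.

The implemented score is different. It is obtained by explicit Euler integration, with ten steps in the radar experiments of that paper. Its Remark 2 bounds the difference by $O(1/N)$, with a constant that depends on the regularity of the velocity and hence on $P$. This leaves open whether any threshold for the implemented score is valid for all $P$. We show that there is one, uniformly in $N$, and that it must exceed the chi-squared quantile by a constant factor.

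**Related works.** Error bounds for flow matching usually rest on Grönwall's lemma and a Lipschitz velocity (Benton et al., 2023), or on assumptions that imply such regularity (Stéphanovitch, 2026). Calibration on held-out data controls the level of any fixed score, as in Bomatter et al. (2026). Our question concerns thresholds that are fixed in advance.

Euler inversion coincides with DDIM inversion (Song et al., 2021). The departure of inverted latents from the Gaussian law has been studied empirically (Bourriez et al., 2026; Barancikova et al., 2026). Min et al. (2026) add noise before inverting, and Verbii (2026) studies an implicit inversion step as a convex program. With two steps, our score is the squared norm of a smoothed score function, a statistic used for detection by Mahmood et al. (2021). We know of no earlier worst-case analysis, over all data distributions, of the latent norm obtained by inverting clean data. Borrowed tools are credited where they are used.

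There are three contributions, stated here for the exact velocity:

- A level guarantee for uniform Euler steps that holds for every reference and every number of steps (Proposition 1).
- A lower bound $(\kappa_\star-o(1))d$ on any such threshold for each $N\ge2$, with a matching upper bound for $N=2$ (Proposition 2).
- The worst-case order $dN\log N$ over arbitrary grids, and an example showing that refining the grid does not restore the chi-squared threshold (Propositions 3 and 4).

## 2 Flow Matching and Its Euler Inversion

Let $X\sim P$ and $Z\sim\mathcal N(0,I_d)$ be independent. The exact velocity is
$$u_t(x)=\mathbb E[X-Z\mid tX+(1-t)Z=x].$$
In particular $u_1(x)=x$. For a noise level $\sigma>0$, define the posterior, its mean and the noise estimate by
$$\pi_{\sigma,y}(dw)\propto e^{-|y-w|^2/2\sigma^2}P(dw),\qquad m_\sigma(y)=\int w\,d\pi_{\sigma,y},\qquad \varepsilon_\sigma(y)=\frac{y-m_\sigma(y)}{\sigma}.$$
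These exist for every $P$. A superscript will indicate the reference when it is not $P$. For $0<t<1$ and $\sigma=(1-t)/t$, we have $u_t(x)=m_\sigma(x/t)-\varepsilon_\sigma(x/t)$.

Given a grid $1=t_0>\dots>t_N=0$ with $N\ge2$ and a velocity field $v$, the detector computes
$$x_0=x,\qquad x_{k+1}=x_k-(t_k-t_{k+1})\,v_{t_k}(x_k),\qquad S^v_N(x)=|x_N|^2.\tag{1}$$
We write $S_N$ when $v=u$. Unless stated otherwise the grid is uniform, $t_k=1-k/N$.

Put $\sigma_k=(1-t_k)/t_k$ and $y_k=x_k/t_k$ for $1\le k\le N-1$. When $v=u$, equation 1 becomes
$$y_1=x,\qquad y_{k+1}=y_k+(\sigma_{k+1}-\sigma_k)\,\varepsilon_{\sigma_k}(y_k),\qquad x_N=\varepsilon_{\sigma_{N-1}}(y_{N-1}).\tag{2}$$
The relative steps are $\theta_k=1-\sigma_k/\sigma_{k+1}$ for $1\le k\le N-2$. Dilating $P$, $x$ and all the noise levels by a common factor leaves $x_N$ unchanged.

## 3 A Level Guarantee for Every Reference Distribution

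**Proposition 1.** *Let $P$ be any probability distribution on $\mathbb R^d$, let $N\ge2$, and use the uniform grid. There is a function $B:\mathbb R^d\to[0,\infty]$ such that*
$$\mathbb P\big(B(X)>100\,(d+\log(1/\alpha))\big)\le\alpha\qquad\text{for all }\alpha\in(0,1),\tag{3}$$
*and such that, for every velocity field $v$ and every $x$,*
$$\sqrt{S_N^v(x)}\le\sqrt{B(x)}+\frac54\sum_{k=0}^{N-1}\frac{|v_{t_k}(x_k)-u_{t_k}(x_k)|}{k+1}.\tag{4}$$
*In particular, the test $\{S_N>100(d+\log(1/\alpha))\}$ has type I error at most $\alpha$.*

The proof is in Appendix A. It compares the Euler iterates with a random chain that uses a posterior sample in place of the posterior mean. This chain has the correct marginal at every noise level. The mean squared distance between the two, in units of the noise, grows by $O(\theta_k^2d)$ per step, and $\sum_k\theta_k^2$ is bounded on the uniform grid.

No Grönwall factor appears in equation 4. However, the velocity error there is measured at the computed iterates, so it is a different quantity from the training loss.

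## 4 How Small the Threshold Can Be

For $\kappa\ge0$, let
$$H(\kappa)=\min_{-1<\rho<1}\Big\{\kappa(1-\rho)-\tfrac12\log(1-\rho^2)\Big\}.\tag{5}$$
The minimizer solves $\kappa=\rho/(1-\rho^2)$, and $H'(\kappa)=1-\rho$. Hence $H$ is strictly increasing, and $H(\kappa)/\kappa$ decreases strictly from $1$ to $0$. Define $\kappa_\star>0$ by
$$H(\kappa_\star)=\kappa_\star/2.$$
Numerically, $\kappa_\star=1.652\ldots$, with minimizer $\rho=0.742\ldots$

**Proposition 2.** *For each positive $\kappa\ne\kappa_\star$ there are $c>0$ and $d_0$, depending only on $\kappa$, such that the following holds for $d\ge d_0$ on the uniform grid.*

*(a) If $\kappa<\kappa_\star$, then for every $N\ge2$ there is a finite mixture $P$ of Gaussians with a common covariance $\tau^2I_d$ such that*
$$\mathbb P(S_N(X)>\kappa d)\ge1-e^{-cd}.$$

*(b) If $\kappa>\kappa_\star$, then every $P$ satisfies $\mathbb P(S_2(X)>\kappa d)\le e^{-cd}$.*

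The proof is in Appendix B. The mixtures in (a) have a smooth velocity that is Lipschitz in space uniformly in time. They thus satisfy the standing assumption of Anonymous (2026), and their ideal score is exactly $\chi^2_d$. Yet at any fixed level, the implemented chi-squared test rejects reference data with probability tending to one. The mixture depends on $N$, so this is consistent with an $O(1/N)$ error for each fixed regular $P$.

**Example 1: Gaussian distribution.** For $P=\mathcal N(0,I_d)$, a step of equation 2 multiplies $y_k/\sqrt{1+\sigma_k^2}$ by
$$\frac{1+\sigma_k\sigma_{k+1}}{\sqrt{(1+\sigma_k^2)(1+\sigma_{k+1}^2)}}\le1.$$
It follows that $S_N(x)\le|x|^2$, so the chi-squared test is conservative here.

This example also shows the cost in power of a universal threshold. The ideal test detects an additive signal $p$ as soon as $|p|^2\gg\sqrt d$. A threshold for $S_N$ that is valid for all references must exceed $1.65d$ in high dimension. Its power tends to zero even when $|p|^2=0.6d$.

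**Example 2: A sphere and its center.** Let $P$ be uniform on the sphere of radius $\sqrt{\kappa d}$, apart from a small atom at the center. Consider the posterior at noise level $1$ at a point of the sphere. The sphere contributes weight $e^{-dH(\kappa)+o(d)}$. The center contributes its mass times $e^{-\kappa d/2}$. For $\kappa<\kappa_\star$ the center dominates, so the whole observation is interpreted as noise and $S_2\approx\kappa d$. Proposition 2(b) says that no reference is asymptotically worse.

## 5 Other Grids and Exact Integration

The independence of $N$ in Proposition 1 does not extend to all grids.

**Proposition 3.** *There are universal constants $c,C>0$ such that, for every $N\ge2$:*

*(a) For every $N$-step grid and every $P$ with finite second moment, $\mathbb E\,S_N(X)\le C\,dN\log N$.*

*(b) There is an $N$-step grid such that, for every $d\ge16$, some finitely supported $P$ satisfies $\mathbb P(S_N(X)\ge c\,dN\log N)\ge1-e^{-cd}$.*

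The proof is in Appendix C. The grid in (b) has widely separated noise levels.

We next remove the discretization. Let $P$ be compactly supported, and solve
$$y'(s)=\varepsilon_s(y(s)),\qquad y(\sigma)=x,\qquad F_\sigma(x):=\lim_{s\to\infty}y(s)/s.\tag{6}$$
This is the exact backward flow, started from the point $tx$ at time $t=1/(1+\sigma)$. The velocity is smooth and spatially Lipschitz on $[0,t]$. Thus $F_\sigma$ is a homeomorphism that pushes $P*\mathcal N(0,\sigma^2I_d)$ to $\mathcal N(0,I_d)$.

**Proposition 4.**

*(a) If $P$ is finitely supported and $x$ is an atom, then $F_0(x)=\lim_{\sigma\downarrow0}F_\sigma(x)$ exists, and $S_N(x)\to|F_0(x)|^2$ along uniform grids.*

*(b) For every compactly supported $P$, every $\sigma>0$ and every $\alpha\in(0,1)$,*
$$\mathbb P\Big(|F_\sigma(X)|>2\sqrt d+\sqrt{2\log(1/\alpha)}\Big)\le\alpha.$$
*If $P$ is finitely supported, this also holds for $\sigma=0$.*

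*(c) There is a universal $c>0$ such that, for all large $d$, some finitely supported $P$ satisfies $\mathbb P(|F_0(X)|^2>1.1d)\ge1-e^{-cd}$.*

The proof is in Appendix D. The reference in (c) does not depend on $N$. Its limiting score is invariant under dilation, so normalizing the overall scale of the data does not help.

## 6 Conclusion, Limitations, and Future Directions

With the exact velocity and uniform Euler steps, the flow matching detector admits a threshold of order $d$ that is valid for every reference. In high dimension that threshold must exceed the chi-squared quantile by a factor of at least $1.65$.

We determine the optimal constant only for two steps. For larger $N$, and for the limiting score, our bounds differ by a universal factor, and the constant $100$ is not optimized. The counterexamples are worst-case constructions with exponentially many components. They do not show that the chi-squared threshold fails on a given dataset, and they do not affect thresholds calibrated on held-out samples. The optimal constant between $1.1$ and $4$ in Proposition 4 remains open.

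## A PROOF OF THE LEVEL GUARANTEE

### A.1 One step

Fix $\sigma$ and two points $y,\tilde y$, and put $e=(y-\tilde y)/\sigma$. Let $Y\sim\pi_{\sigma,\tilde y}$ and $G=(\tilde y-Y)/\sigma$. Define
$$K=K_\sigma(\tilde y)=\log\mathbb E\,e^{4|G|^2/9}\ge0.$$

**Lemma 1.** *For $0<\theta\le4/5$,*
$$\mathbb E\big|(1-\theta)e+\theta(\varepsilon_\sigma(y)-G)\big|^2\le|e|^2+\frac{9\theta^2}{1-\theta^2}K.\tag{7}$$
*Moreover,*
$$|\varepsilon_\sigma(y)|\le\tfrac54|e|+\tfrac32\sqrt K.\tag{8}$$

*Proof.* Let $a=\varepsilon_\sigma(y)-e=(\tilde y-m_\sigma(y))/\sigma$ and $g=\mathbb EG$. For $0<\ell\le8/9$, put $K^{(\ell)}=\log\mathbb Ee^{\ell|G|^2/2}$. Jensen's inequality gives
$$\ell|g|^2\le\ell\,\mathbb E|G|^2\le2K^{(\ell)},\qquad K^{(\ell)}\le\tfrac98\ell K.\tag{9}$$
The two posteriors are exponential tilts of each other, so
$$\mathrm{KL}(\pi_{\sigma,y}\|\pi_{\sigma,\tilde y})+\mathrm{KL}(\pi_{\sigma,\tilde y}\|\pi_{\sigma,y})=\frac{\langle y-\tilde y,\,m_\sigma(y)-m_\sigma(\tilde y)\rangle}{\sigma^2}=\langle e,g-a\rangle.$$
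Jensen's inequality and the Donsker–Varadhan inequality then yield
$$\ell|a|^2\le\ell\int\frac{|\tilde y-w|^2}{\sigma^2}\,\pi_{\sigma,y}(dw)\le2\langle e,g-a\rangle+2K^{(\ell)}.\tag{10}$$

Take $\ell=2\theta/(1+\theta)$, which lies in $(\theta,8/9]$. By convexity, $|a-G|^2\le\frac\ell\theta|a|^2+\frac{\ell}{\ell-\theta}|G|^2$. The left side of equation 7 therefore satisfies
$$\begin{aligned}\mathbb E|e+\theta(a-G)|^2&\le|e|^2+\theta\big(\ell|a|^2-2\langle e,g-a\rangle\big)+\frac{\theta^2\ell}{\ell-\theta}\mathbb E|G|^2\\&\le|e|^2+\Big(2\theta+\frac{2\theta^2}{\ell-\theta}\Big)K^{(\ell)}=|e|^2+\frac{4\theta}{1-\theta}K^{(\ell)}.\end{aligned}$$
The last inequality in equation 9 gives equation 7.

Now take $\ell=8/9$. Completing the square in equation 10 and using equation 9,
$$|a+e/\ell|^2\le\frac{|e|^2}{\ell^2}+\frac{2|e||g|}{\ell}+\frac{2K}\ell\le\Big(\frac{|e|}\ell+\sqrt{\frac{2K}{\ell}}\Big)^2.$$
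Since $\varepsilon_\sigma(y)=(a+e/\ell)-e/8$, equation 8 follows. □

### A.2 Proof of Proposition 1

**The grid.** On the uniform grid, $\sigma_k=k/(N-k)$. For $1\le k\le N-2$ this gives $\theta_k=N/((k+1)(N-k))\le3/4$, and
$$\sum_{k=1}^{N-2}\frac{\theta_k^2}{1-\theta_k^2}\le\sum_{k=1}^{N-2}\frac{\theta_k^2}{1-\theta_k}=\sum_{k=1}^{N-2}\Big(\frac1k+\frac1{N-k}\Big)\Big(\frac1{k+1}+\frac1{N-k-1}\Big)\le4.\tag{11}$$
To see the last bound, expand the product. Two of the four sums telescope to at most $1$. In the other two, every term is at most $1/(N-2)$.

**The companion chain.** We use the transition of Song et al. (2021) with an exact posterior sample. Set $\tilde y_1=X+\sigma_1Z$. Given the past, draw $Y_k\sim\pi_{\sigma_k,\tilde y_k}$ and put
$$G_k=(\tilde y_k-Y_k)/\sigma_k,\qquad\tilde y_{k+1}=Y_k+\sigma_{k+1}G_k.$$
If $\tilde y_k\sim P*\mathcal N(0,\sigma_k^2I_d)$, Bayes' rule gives $(Y_k,G_k)\sim P\otimes\mathcal N(0,I_d)$. By induction, both statements hold for all $k\le N-1$. Consequently
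$$\mathbb E\,e^{K_{\sigma_k}(\tilde y_k)}=\mathbb E\,e^{4|Z|^2/9}=3^d.$$
Write $\mathbb E_x$ for expectation over the chain started from $X=x$, and let $\bar K_k(x)=\mathbb E_xK_{\sigma_k}(\tilde y_k)$. By Jensen's inequality, $\mathbb Ee^{\bar K_k(X)}\le3^d$. None of these objects depends on $v$.

**The comparison.** Fix $x$ and $v$, so that the iterates of equation 1 are deterministic. Let $\delta_k=v_{t_k}(x_k)-u_{t_k}(x_k)$ and $e_k=(y_k-\tilde y_k)/\sigma_k$. Since $t_{k+1}\sigma_{k+1}=(k+1)/N$,
$$e_1=-Z-\delta_0,\qquad e_{k+1}=(1-\theta_k)e_k+\theta_k\big(\varepsilon_{\sigma_k}(y_k)-G_k\big)-\frac{\delta_k}{k+1}.$$
Equation 7, Minkowski's inequality and induction give
$$\big(\mathbb E_x|e_{N-1}|^2\big)^{1/2}\le\sqrt{A(x)}+\sum_{k=0}^{N-2}\frac{|\delta_k|}{k+1},\qquad A=d+\sum_{k=1}^{N-2}\frac{9\theta_k^2}{1-\theta_k^2}\bar K_k.$$
The last step is $x_N=\varepsilon_{\sigma_{N-1}}(y_{N-1})-\delta_{N-1}/N$. Applying equation 8 and taking $\mathbb E_x$ proves equation 4 with
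$$B=\Big(\tfrac54\sqrt A+\tfrac32\sqrt{\bar K_{N-1}}\Big)^2\le\tfrac{15}8A+\tfrac{27}2\bar K_{N-1}.$$

By equation 11, $B\le2d+81\bar K$, where $\bar K$ is a convex combination of $0,\bar K_1,\dots,\bar K_{N-1}$. Hence $\mathbb Ee^{\bar K(X)}\le3^d$. By Markov's inequality, with probability at least $1-\alpha$,
$$B(X)\le2d+81\big(d\log3+\log(1/\alpha)\big)\le100\big(d+\log(1/\alpha)\big).\qquad\square$$

## B THE CONSTANT $\kappa_\star$

Let $U$ be uniform on the unit sphere of $\mathbb R^d$, with $d\ge3$, and put $\mathcal E(\beta)=\mathbb Ee^{-\beta(1-U_1)}$. For all $\kappa>0$,
$$(2\pi d)^{-1/2}e^{-dH(\kappa)}\le\mathcal E(\kappa d)\le2\sqrt d\,e^{-(d-3)H(\kappa)}.\tag{12}$$
The upper bound holds because $U_1$ has density at most $\sqrt d\,(1-\rho^2)^{(d-3)/2}$. For the lower bound, a spherical cap has at least the area of its base, so $\mathbb P(U_1\ge\rho)\ge(2\pi d)^{-1/2}(1-\rho^2)^{(d-1)/2}$ for $\rho\ge0$. Apply this at the minimizer in equation 5.

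### B.1 Trajectories starting at an isolated atom

**Lemma 2.** *Let $x$ be an atom of a finitely supported $P$, and let $0<s_0\le1/2$. Suppose that all other atoms $w$ have $D_w:=|w-x|\ge2s_0$, and that*
$$\sum_{w\ne x}\frac{P(\{w\})}{P(\{x\})}\,\frac{D_w}{s_0^2}\exp\Big(-\frac{D_w^2}{2s_0^2}+\frac{D_w}{s_0}\Big)\le1.\tag{13}$$
*Then the iterates of equation 2 satisfy $|y_{k+1}-x|\le\sigma_{k+1}^2$ whenever $k\le N-2$ and $\sigma_k\le s_0$. The solution of equation 6 satisfies $|y(s)-x|\le s^2$ for $\sigma\le s\le s_0$.*

*Proof.* Let $s\le s_0$ and $|y-x|\le s$. Compare each posterior weight with that of $x$. This bounds $|m_s(y)-x|/s^2$ by the sum in equation 13 with $s$ in place of $s_0$. The function $r^2e^{-r^2/2+r}$ decreases for $r\ge2$, so $|m_s(y)-x|\le s^2$.

Put $W_k=(y_k-x)/\sigma_k$. Then $W_1=0$ and
$$W_{k+1}=W_k+\theta_k\big(x-m_{\sigma_k}(y_k)\big)/\sigma_k.$$
If $|W_k|\le\sigma_k\le s_0$, we obtain $|W_{k+1}|\le\sigma_k+\theta_k\sigma_k\le\sigma_{k+1}$.

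Similarly, $W(s)=(y(s)-x)/s$ starts at zero and has derivative $(x-m_s(y(s)))/s^2$. This derivative has norm at most $1$ while $|W|\le1$ and $s\le s_0$. □

### B.2 Proof of Proposition 2(a)

We use a spherical code together with its center. Such configurations also give lower bounds for maximal operators (Aldaz, 2021).

Work in units where $\sigma_{N-1}=1$, so that all earlier noise levels are below $1/2$. The actual reference is obtained by dilating by $N-1$. Fix $\kappa'\in(\kappa,\kappa_\star)$ and set
$$h=H(\kappa'),\qquad\eta=\tfrac13\big(h-\kappa'/2\big)>0,\qquad\beta=\tfrac12\big(H(4\kappa')-h\big)>0.$$
Draw $n=\lceil e^{hd}\rceil$ independent uniform points $w_1,\dots,w_n$ on the sphere of radius $\sqrt{\kappa'd}$. Call $w_i$ *good* if
$$\sum_{j\ne i}e^{-|w_i-w_j|^2/2}\le e^{\eta d}\qquad\text{and}\qquad\sum_{j\ne i}e^{-2|w_i-w_j|^2}\le e^{-\beta d}.$$
By equation 12, the expectations of these sums are $O(\sqrt d)$ and $O(\sqrt d\,e^{-2\beta d})$. By Markov's inequality, we can fix a realization in which all but an exponentially small fraction of the points are good. Let
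$$P=e^{-\eta d}\delta_0+\frac{1-e^{-\eta d}}n\sum_{i=1}^n\delta_{w_i}.$$

Take a good point $x$. For large $d$, all other atoms are at distance between $1$ and $2\sqrt{\kappa'd}$ from $x$. With $s_0=1/2$, the sum in equation 13 is at most
$$e^{O(\sqrt d)}\big(e^{-\beta d}+2ne^{-2\kappa'd}\big).$$
This tends to zero because $h\le\kappa'$. Lemma 2 gives $|y_{N-1}-x|\le1$ for every $N\ge3$, and $y_{N-1}=x$ when $N=2$.

At the last step, the ratio of the posterior mass of the sphere to that of the center is at most
$$e^{O(\sqrt d)}\,\frac{n^{-1}(1+e^{\eta d})}{e^{-\eta d-\kappa'd/2}}\le e^{-\eta d+O(\sqrt d)}.$$
Thus $|m_1(y_{N-1})|\le1$ and $|x_N|\ge\sqrt{\kappa'd}-2>\sqrt{\kappa d}$ for large $d$. No constant depends on $N$.

Finally, fix $d$ and $N$ and replace $P$ by $P*\mathcal N(0,\tau^2I_d)$. As $\tau\to0$, each of the finitely many maps $\varepsilon_{\sigma_k}$ converges locally uniformly, so the score converges in law. A small $\tau$ gives the claim after decreasing $c$. □

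### B.3 Proof of Proposition 2(b)

Let $k(x,w)=e^{-|x-w|^2/2}$ and $q(x)=\int k(x,w)P(dw)$. We first show that every shell $A=\{x:r\le|x-w|<r+1\}$ satisfies
$$D:=\int_A\frac{P(dx)}{q(x)}\le\frac{\sqrt e}{\mathcal E((r+1)^2)}.\tag{14}$$
Bounding $D$ by a reciprocal energy is an instance of the maximum diversity principle of Leinster & Meckes (2016). We give a direct argument.

Let $\nu=\mathbf 1_AP/q$, a finite measure of mass $D$. The inequality $2/(q(x)q(x'))\le q(x)^{-2}+q(x')^{-2}$ and the symmetry of $k$ give
$$\iint k\,d\nu\,d\nu\le\int_A\frac{1}{q(x)^2}\int k(x,x')\,P(dx')\,P(dx)=D.$$
If $x,x'\in A$ have directions $\omega,\omega'$ as seen from $w$, then
$$k(x,x')\ge e^{-1/2}e^{-(r+1)^2(1-\langle\omega,\omega'\rangle)}.$$
The kernel on the right is positive definite and rotation invariant. Its energy over probability measures on the sphere is therefore smallest at the uniform measure. Hence $\iint k\,d\nu\,d\nu\ge D^2e^{-1/2}\mathcal E((r+1)^2)$, which proves equation 14.

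Choose $\kappa'\in(\kappa_\star,\kappa)$. Put $r_j=\sqrt{\kappa'd}+j$ and $\gamma=H(\kappa')/\kappa'<1/2$. Then
$$\sqrt{S_2(x)}=|x-m_1(x)|\le r_0+R(x),\qquad R(x)=\int_{|x-w|\ge r_0}\frac{|x-w|\,k(x,w)}{q(x)}\,P(dw).$$
Exchange the order of integration in $\mathbb ER(X)$ and split into shells around $w$. Use equations 12 and 14, together with $H(s)\le\gamma s$ for $s\ge\kappa'$. For large $d$ this gives
$$\mathbb ER(X)\le\sqrt{2\pi ed}\,\sum_{j\ge0}(r_j+1)\exp\Big(-\frac{r_j^2}2+\gamma(r_j+1)^2\Big)\le e^{-cd}.$$
Since $\sqrt{\kappa d}-r_0\ge1$ for large $d$, Markov's inequality concludes the proof. □

## C ARBITRARY GRIDS

### C.1 Proof of Proposition 3(a)

Let $W_k=(y_k-X)/\sigma_k$, and given $X$ draw $Y_k\sim\pi_{\sigma_k,y_k}$. Define $a_k,b_k\ge0$ by
$$a_k^2d=\mathbb E|W_k|^2,\qquad b_k^2d=\mathbb E|y_k-Y_k|^2/\sigma_k^2\ \ge\ \mathbb E|\varepsilon_{\sigma_k}(y_k)|^2.$$
We have $a_1=0$. Since $W_{k+1}=(1-\theta_k)W_k+\theta_k\varepsilon_{\sigma_k}(y_k)$, we also have $a_{k+1}\le\max(a_k,b_k)$.

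Fix $k$ with $a_k<\infty$, drop the index, and rescale so that $\sigma=1$. Let $V=X+\delta Z$, with $\delta>0$ and $Z$ independent of $(X,Y)$. Let $X'$ be a conditionally independent copy of $X$ given $V$. Then $X'\sim P$, $\mathbb E|X-X'|^2\le2\delta^2d$, and the mutual informations satisfy $I(X;X')\le I(X;V)<\infty$.

The posterior $\pi_{1,y}$ minimizes $\frac12\int|y-w|^2\pi(dw)+\mathrm{KL}(\pi\|P)$ over $\pi$. Compare it with the law of $X'$ given $X$, and average over $X$. Since $\mathbb E\,\mathrm{KL}(\pi_{1,y}\|P)\ge I(X;Y)$, we get
$$\tfrac d2b^2+I(X;Y)\le\tfrac d2(a+\sqrt2\delta)^2+I(X;V).$$
In particular $b$ and $I(X;Y)$ are finite. The chain rule and the Gaussian maximum entropy bound give
$$I(X;V)-I(X;Y)\le I(X;V\mid Y)\le\tfrac d2\log\big(1+(a+b)^2/\delta^2\big).$$
Taking $\delta=1/(1+a)$ yields
$$\max(a,b)^2\le a^2+7+4\log(1+b).$$
Summing over the steps, $M=\max_kb_k$ satisfies $M^2\le N(7+4\log(1+M))$. Hence $M^2\le CN\log N$, and $\mathbb ES_N\le M^2d$. □

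### C.2 Proof of Proposition 3(b)

Work first in $\mathbb R^{16}$, with first basis vector $\mathbf e$. Consider the law of the output $\varepsilon_{\sigma_n}(y_n)$ of equation 2, for $X\sim P$. Let $\mathcal A_n$ be the weak closure of these laws over all finitely supported $P$ and all levels $\sigma_1<\dots<\sigma_n$. Any such levels define a grid with $n+1$ steps.

**Lemma 3.** *Let $W$ have a law in $\mathcal A_n$. Let $(Y,O)$ be independent of $W$, where $Y\sim\nu$ and $O$ is a random orthogonal matrix. Then the law of $\varepsilon_1^\nu(Y+OW)$ belongs to $\mathcal A_{n+1}$.*

*Proof.* The map $(\nu,y)\mapsto\varepsilon^\nu_1(y)$ is jointly continuous for weak convergence, as a ratio of integrals of bounded Lipschitz functions. We may therefore assume that $W$ is the output for a finitely supported $X$. We may also assume that $(Y,O)$ takes finitely many values, with distinct values of $Y$.

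Take the law of $LY+OX$ as the reference, append the level $\sigma_{n+1}=L$, and let $L\to\infty$. At the first $n$ levels, the contribution of the other clusters to the posterior mean vanishes. Thus $y_n-LY$ stays bounded and $\varepsilon_{\sigma_n}(y_n)\to OW$. By equation 2, $y_{n+1}/L\to Y+OW$. The reference dilated by $1/L$ tends to $\nu$, so the output tends to $\varepsilon^\nu_1(Y+OW)$. □

Taking $\nu=\delta_0$ and $O=I$ shows that $\mathcal A_n\subset\mathcal A_{n+1}$. Say that $(n,R,p)$ is *attained* if some law in $\mathcal A_n$ gives mass at least $p$ to the point $R\mathbf e$.

**Initialization.** Fix a large constant $R_0$. Take atoms at $0$ and $2R_0\mathbf e$ with masses in the ratio $1:e^{-2R_0^2}$. At the second atom and noise level $1$, the two posterior weights are equal. So $(1,R_0,p_0)$ is attained for a constant $p_0>0$.

**Growth.** Suppose that $(n,R,p)$ is attained, with $R\ge R_0$. Let $U$ be uniform on the unit sphere of $\mathbf e^\perp$, and let $\hat R^2=R^2+2\log R$. Choose $(Y,O)$ as follows.

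- With probability $1-R^{-4}$, take $Y=(R+1)U$ and let $O$ be the reflection exchanging $\mathbf e$ and $-U$.
- Otherwise, take $Y=-\hat R\mathbf e$ and $O=I$.

With probability at least $p(1-R^{-4})$, we have $Y+OW=U$. At that point the atom $-\hat R\mathbf e$ has unnormalized posterior weight $R^{-5}e^{-(R^2+1)/2}$. The sphere has dimension $14$, so with $U'$ an independent copy of $U$, its weight is at most
$$e^{-R^2/2}\,\mathbb E_{U'}e^{-(R+1)(1-\langle U,U'\rangle)}\le Ce^{-R^2/2}R^{-7}.$$
The atom therefore has posterior probability at least $1-C'R^{-2}$. The first coordinate of $\varepsilon_1^\nu(U)$ is $\hat R$ times this probability. By symmetry it is a constant $R_+$, and for $R_0$ large enough,
$$R_+^2\ge R^2+\log R.$$

**Removing the other coordinates.** Apply Lemma 3 again, with $O=I$ and $Y$ centered Gaussian of covariance $M^2I$ on $\mathbf e^\perp$. An input $W=W_1\mathbf e+W_\perp$ gives the output
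$$W_1\mathbf e+\frac{Y+W_\perp}{1+M^2},$$
which tends in law to $W_1\mathbf e$ as $M\to\infty$. Hence $(n+2,R_+,p(1-R^{-4}))$ is attained.

**Iteration.** After $j$ rounds, $R_j^2\ge R_0^2+j$, and therefore
$$R_j^2\ge R_0^2+\tfrac12\sum_{i<j}\log(R_0^2+i),\qquad p_j\ge p_0\prod_{i\ge0}\big(1-(R_0^2+i)^{-2}\big)\ge p_0/2.$$
Take $j=\lfloor(N-2)/2\rfloor$. By the definition of $\mathcal A_{N-1}$, some $N$-step grid and some finitely supported reference in $\mathbb R^{16}$ give $S_N\ge c'N\log N$ with probability at least $p_0/4$.

In $\mathbb R^d$, take $\lfloor d/16\rfloor$ independent copies of this reference and set the remaining coordinates to zero. Equation 2 acts separately on the blocks, so their scores are independent and add. Hoeffding's inequality for the number of successful blocks concludes the proof. □

## D EXACT INTEGRATION

Solutions of equation 6 satisfy $(y/s)'=-m_s(y)/s^2$. The map $m_s$ is monotone, since its Jacobian is the posterior covariance divided by $s^2$. This is the Euclidean case of the matrix Harnack estimate of Hamilton (1993). Hence $|y(s)-\tilde y(s)|/s$ is nonincreasing for any two solutions. If $P$ is supported in the ball of radius $R$ about the origin, we obtain
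$$|F_s(y)-F_s(\tilde y)|\le|y-\tilde y|/s,\qquad|F_s(y)-y/s|\le R/s.\tag{15}$$

### D.1 Proof of Proposition 4(a) and (b)

Every atom $x$ satisfies the hypotheses of Lemma 2 for some $s_0$. For $\sigma\le s\le s_0$, that lemma and equation 15 give
$$|F_\sigma(x)-F_s(x)|=|F_s(y(s))-F_s(x)|\le s.$$
Thus $F_0(x)$ exists, and
$$|F_0(x)-F_s(x)|\le s\qquad(s\le s_0).\tag{16}$$

Fix $s\le s_0$ and let $k$ be the last index with $\sigma_k\le s$. The remaining Euler steps lie in a time interval bounded away from $1$, on which the velocity is smooth and Lipschitz. So $x_N=F_{\sigma_k}(y_k)+o(1)$ as $N\to\infty$. Lemma 2 and equations 15 and 16 give $\limsup_N|x_N-F_0(x)|\le2s$. Letting $s\to0$ proves (a).

For (b), the vector $G=F_\sigma(X+\sigma Z)$ is standard Gaussian. Equation 15 gives $|F_\sigma(X)|\le|Z|+|G|$, and hence
$$|F_\sigma(X)|\le\sqrt d+\mathbb E\big[\,|G|\;\big|\;X\big].$$
By Jensen's inequality and Gaussian concentration, $\mathbb Ee^{r(|F_\sigma(X)|-2\sqrt d)}\le e^{r^2/2}$ for all $r\ge0$. Chernoff's bound proves the claim. The case $\sigma=0$ follows by taking limits. □

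### D.2 Proof of Proposition 4(c)

We build a cluster whose clean points have latents biased in one direction. We then place copies of it on a large sphere, with the bias pointing outward. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

**The cluster.** Let $\mu$ give mass $3/4$ to $0$ and mass $1/(4n)$ to each of $1,\dots,n$. Let $Q=\mu^{\otimes d}$, which is supported in the ball of radius $R=n\sqrt d$. The flow of $Q$ acts coordinatewise, and in one dimension it is the increasing transport. Therefore
$$F_0^Q(w)_i=\Phi^{-1}\Big(\mu\big((-\infty,w_i)\big)+\tfrac12\mu(\{w_i\})\Big).$$
As $n\to\infty$, the mean of this coordinate tends to
$$\tfrac34\Phi^{-1}(3/8)+\varphi\big(\Phi^{-1}(3/4)\big)\approx0.0788.$$
Fix $n$ so that the mean exceeds $0.078$. Let $\omega=(1,\dots,1)/\sqrt d$ and $b=0.075\sqrt d$. Call an atom $w$ of $Q$ *good* if $\langle\omega,F_0^Q(w)\rangle\ge b$. By Hoeffding's inequality, the good atoms have total mass at least $1-e^{-cd}$.

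**The sphere.** By Cramér's theorem,
$$\mathbb P\big(|Z|>\sqrt{1.1d}+2\big)=\exp\big(-\tfrac d2(0.1-\log1.1)+o(d)\big).$$
Since $0.1-\log1.1<0.0047<0.075^2$, this probability exceeds $1-\Phi(b-1)$ for large $d$. Fix such a $d$.

Let $U$ have the uniform law $\nu_0$ on the unit sphere. As $s\to0$, the variable $(|U+sZ|-1)/s$ tends in law to $\mathcal N(0,1)$. We can thus choose $s_\star>0$ with
$$\mathbb P\big(|U+s_\star Z|>1+(b-1)s_\star\big)<\mathbb P\big(|Z|>\sqrt{1.1d}+2\big).$$
By orthogonal equivariance, $F^{\nu_0}_{s_\star}$ preserves rays and matches radial quantiles, as in Appendix B.2 of Anonymous (2026). Its norm therefore exceeds $\sqrt{1.1d}+2$ whenever $|y|\ge1+(b-1)s_\star$.

It follows that every law $\nu$ supported in the ball of radius $2$, and weakly close enough to $\nu_0$, satisfies
$$|F^\nu_{s_\star}(y)|>\sqrt{1.1d}+1\qquad\text{whenever }|y|\ge1+(b-1)s_\star.\tag{17}$$
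For large $|y|$ this follows from equation 15. On a compact set it follows from continuous dependence for ODEs: the velocities are uniformly Lipschitz on $[0,1/(1+s_\star)]$ and converge locally uniformly as $\nu\to\nu_0$.

**The reference.** Choose distinct unit vectors $\xi_1,\dots,\xi_J$ whose empirical law is close to $\nu_0$, and orthogonal matrices $O_j$ with $O_j\omega=\xi_j$. Let $P$ be the law of $L\xi_j+O_jW$, where $j$ is uniform and $W\sim Q$ is independent of $j$. With a close enough empirical law and all large $L$, the dilation of $P$ by $1/L$ satisfies equation 17.

Choose $a\le1/4$ so small that, for every atom of $Q$, the sum in equation 13 with $s_0=a$ is at most $1/2$. The other clusters contribute $o(1)$ to that sum as $L\to\infty$. So for large $L$, equation 16 holds at $s=a$ for every atom of $P$ as well as of $Q$.

Let $x=L\xi_j+O_jw$ with $w$ good, and solve equation 6 from $y(a)=x$. Put $A=4R$. As $L\to\infty$, the curve $O_j^\top(y(s)-L\xi_j)$ converges on $[a,A]$ to the trajectory of $Q$ started from $w$. Equations 15 and 16, applied to $Q$, give
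$$\frac{\langle\xi_j,y(A)\rangle-L}{A}\ge b-a-\frac RA-o(1)\ge b-\frac34.$$
There are finitely many atoms, so one large $L$ works for all of them.

Every point $z$ in the support of $P$ satisfies $\langle\xi_j,z\rangle\le L+R$. Consequently
$$\frac{d}{ds}\,\frac{\langle\xi_j,y(s)\rangle-L-R}{s}=\frac{L+R-\langle\xi_j,m_s(y(s))\rangle}{s^2}\ge0.$$
The differentiated quantity is at least $b-1$ at $s=A$, and hence also at $s=Ls_\star\ge A$. Thus
$$|y(Ls_\star)|/L\ge1+(b-1)s_\star.$$
Dilation invariance and equation 17 give $|F_a(x)|>\sqrt{1.1d}+1$. By equation 16, $|F_0(x)|^2>1.1d$. This holds on a set of atoms of mass at least $1-e^{-cd}$. □
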